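# A Kernel-Based Interior-Point Method for Monotone Linear Complementarity Problems over Symmetric Cones: Cube-Root Bounds under One-Sided Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** Lesaja and Roos proved that large-update kernel-based methods solve monotone linear complementarity problems over a symmetric cone of rank $r$ in $O(\sqrt r\log r\log\frac r\epsilon)$ iterations. We give a deterministic method that, started near the central path, halves the barrier parameter with $O(\min\{\sqrt r,(r\chi)^{1/3}\log^{10/3}(2r)\})$ Newton systems. Here $\chi\le1+\sqrt r$ measures the growth of the primal or the dual half of the central path, whichever grows less, and need not be known. The exponent of $r$ thus falls below $1/2$ unless $\chi=r^{1/2-o(1)}$; our bound over all instances remains $O(\sqrt r)$ per update. For nonsingular M-matrices, symmetric or not, we obtain $n^{1/3}$ Newton systems up to factors logarithmic in the dimension, the data and the accuracy. For $\ell_\infty$ and spectral-norm regression with relative accuracy $\eta$ we obtain $(r/\eta)^{1/3}$ up to logarithmic factors.

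**Keywords** Linear complementarity problem · Euclidean Jordan algebras and symmetric cones · Interior-point method · Kernel functions · M-matrices · Polynomial complexity

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra of rank $r$ and dimension $n$, with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. The *monotone linear complementarity problem over $\mathcal K$* (SCLCP) asks for

$$(x,s)\in\mathcal L\cap(\mathcal K\times\mathcal K),\qquad\langle x,s\rangle=0. \tag{1}$$

Here $\mathcal L\subset V\times V$ is an $n$-dimensional affine subspace whose direction space $\mathcal L_0$ satisfies $\langle\Delta x,\Delta s\rangle\ge0$ for all $(\Delta x,\Delta s)\in\mathcal L_0$. This covers $s=Mx+q$ with $M$ positive semidefinite, as well as linear, second-order cone and semidefinite optimization. We assume throughout that a strictly feasible pair exists.

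Interior-point methods (IPMs) in this framework go back to Faybusovich [3] and Schmieta and Alizadeh [4]. Building on the kernel functions of [5, 6], Lesaja and Roos [1] obtained $O(\sqrt r\log r\log\frac r\epsilon)$ iterations for large updates and $O(\sqrt r\log\frac r\epsilon)$ for small updates. On the orthant, Ai and Zhang [7] reached the latter bound in a wide neighborhood. We know of no smaller exponent of $r$ for the general problem.

Better bounds exist under additional assumptions. They involve the curvature of the central path [8, 9], or the number of variables in place of $r$ [10, 11]. Exponents below $1/2$ are also known for flows [13–15]. For $\ell_\infty$ regression with $r$ rows, about $r^{1/3}\eta^{-2/3}$ least-squares problems suffice for relative accuracy $\eta$ [16, 17], and $r$ can be replaced by the number of columns [18]. Closest to our work is Vladu [19], who proved that a predictor-corrector method needs about $n^{1/3}$ iterations for quadratic minimization over the orthant with a *symmetric* M-matrix. These results concern minimization problems; acceleration for smooth saddle-point problems is studied in [20]. Jiang, Kyng and Zöcklein [12] solve linear programs with logarithmically many full matrix inversions. That is a different cost measure from ours, in which every right-hand side counts.

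Our main result (Theorem 6.2) applies to every problem (1). From a point near the central path, the $k$-th halving of the barrier parameter takes

$$O\Big(\min\big\{\sqrt r,\ (r\chi_k)^{1/3}\log^{10/3}(2r)\big\}\Big)$$

Newton systems. The number $\chi_k\in[1,1+\sqrt r]$ depends only on the central path. It records increases in just one of $x$ and $s$, and ignores decreases however abrupt they are. The bound is never worse in order than those of [1], and it is polynomially better whenever $\chi_k\le r^{1/2-\Omega(1)}$.

The analysis yields two worst-case bounds that are, to our knowledge, new. The exponent $1/3$ of [19] holds without symmetry, although the curvature of the path can then be $\Omega(\sqrt n)$. The regression bound $r^{1/3}\eta^{-2/3}$ improves to $(r/\eta)^{1/3}$, up to logarithms, and extends to all Jordan algebras.

We use a kernel function that acts strongly near the boundary and not at all elsewhere, in the spirit of the reweighting in [7, 13, 14]. We add a proximal term, as in [21, 22], whose center follows the iterates with a delay. The basic estimate is the firm nonexpansiveness of proximal steps [21], applied to consecutive points. It shows that the resulting path is predictable over long distances.

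Section 2 collects the tools and Sect. 3 states the method. Section 4 introduces the kernel, and Sect. 5 analyzes the inner loop. Section 6 proves the complexity bound, Sect. 7 applies it, and Sect. 8 concludes.

## 2 Preliminaries

We refer to [2] for Jordan algebras. We write $e$ for the identity, $x\preceq y$ for $y-x\in\mathcal K$, and $x\succ0$ for $x$ in the interior $\mathcal K^0$. The quadratic representation $P(a)$ is self-adjoint and maps $\mathcal K$ into $\mathcal K$. It satisfies

$$P(P(a)x)=P(a)P(x)P(a),\qquad(P(a)x)^{-1}=P(a^{-1})x^{-1},\qquad\langle h,P(a)h\rangle=\langle a,P(h)a\rangle,$$

the second identity for invertible $a,x$. For $x\succ0$ put $\|h\|_x=\|P(x^{-1/2})h\|$.

A scalar function acts on a spectral decomposition $x=\sum\lambda_ie_i$ by $\varphi(x)=\sum\varphi(\lambda_i)e_i$. If $\varphi$ is $C^1$, then $\operatorname{tr}\varphi(x)$ has gradient $\varphi'(x)$ [1, Theorem 2.4]. For two Jordan frames, the matrix $(\langle e_i,e_j'\rangle)$ is doubly stochastic.

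For $u,x\succ0$ let $\lambda_i$ be the eigenvalues of $P(x^{-1/2})u$, and define

$$J(u,x):=\langle u-x,x^{-1}-u^{-1}\rangle=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}.$$

**Lemma 2.1**

(i) *If $\varphi$ is nondecreasing (1-Lipschitz), then $x\mapsto\varphi(x)$ is monotone (1-Lipschitz).*

(ii) *For $u\succ0$, the function $x\mapsto\langle u,x^{-1}\rangle$ is convex on $\mathcal K^0$.*

(iii) *If $0\prec x\preceq b$, then $\|h\|_b\le\|h\|_x$.*

(iv) *If $0\prec u\preceq Bx$, then $\|u-x\|_x^2\le BJ(u,x)$.*

*Proof* For $x=\sum\lambda_ie_i$ and $x'=\sum\lambda_j'e_j'$ we have

$$\langle\varphi(x)-\varphi(x'),\phi(x)-\phi(x')\rangle=\sum_{i,j}(\varphi(\lambda_i)-\varphi(\lambda_j'))(\phi(\lambda_i)-\phi(\lambda_j'))\langle e_i,e_j'\rangle.$$

Taking for $\phi$ the identity, or $\varphi$, gives (i). In particular $\operatorname{tr}(x^{-1})$ is convex, and (ii) follows from $\langle u,x^{-1}\rangle=\operatorname{tr}\big((P(u^{-1/2})x)^{-1}\big)$. In (iii) we have $b^{-1}\preceq x^{-1}$, so

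$$\|h\|_x^2-\|h\|_b^2=\langle x^{-1}-b^{-1},P(h)(x^{-1}+b^{-1})\rangle\ge0.$$

Finally, (iv) holds because $\lambda_i\le B$. $\square$

The function $-\log\det x$ is standard self-concordant, with gradient $-x^{-1}$ and Hessian $P(x^{-1})$. Standard self-concordance is preserved by sums, by factors at least one, and by adding a convex quadratic. For such a function $f$ and $\nu^2=\langle h,\nabla^2f(\omega)h\rangle<1$, the point $\omega+h$ lies in the domain, and [23, Sect. 4.1]

$$\begin{gathered}(1-\nu)^2\nabla^2f(\omega)\preceq\nabla^2f(\omega+h)\preceq(1-\nu)^{-2}\nabla^2f(\omega),\\ f(\omega+h)-f(\omega)-\langle\nabla f(\omega),h\rangle\le-\nu-\log(1-\nu).\end{gathered} \tag{2}$$

## 3 Interior-Point Method for SCLCP

A *Newton system* is a system

$$(\Delta x,\Delta s)\in\mathcal L_0,\qquad D\Delta x+\Delta s=h, \tag{3}$$

or the same with $x$ and $s$ interchanged, where $D$ is a sum of at most four operators $P(w)$ with $w\succ0$. It has a unique solution by monotonicity. The Nesterov–Todd systems of [1] have one summand. On the orthant $D$ is diagonal, and the two notions coincide.

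Besides the solve, each system will require $O(1)$ spectral decompositions and Jordan-algebra operations. We work in exact arithmetic, and all $O$-constants are absolute.

For each $\mu>0$ there is a unique $\mu$-center $(x(\mu),s(\mu))\in\mathcal L$ with $s(\mu)=\mu x(\mu)^{-1}\succ0$ [3]. It is smooth in $\mu$ by the implicit function theorem. For $(x,s)\in\mathcal L$ with $x\succ0$, put

$$F(x,s):=\frac s\mu-x^{-1},\qquad\delta:=\|P(x^{1/2})F(x,s)\|.$$

If $\delta<1$, then $s\succ0$ and $\langle x,s\rangle\le2r\mu$. The formula $\delta^2=\langle s,P(x)s\rangle/\mu^2-2\langle x,s\rangle/\mu+r$ shows that $\delta$ is symmetric in $x$ and $s$. We call the pair *$\mu$-centered* if $\delta\le\frac18$. Monotonicity gives

$$\langle F(x,s)-F(x',s'),x-x'\rangle\ge J(x,x'). \tag{4}$$

For $s\succ0$ let $v=(P(x^{1/2})s/\mu)^{1/2}$. The logarithmic barrier function of [1] is $\Psi_c(v)=\frac12\operatorname{tr}(v^2-e-\log v^2)$.

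**Lemma 3.1** *Let $(x,s)\in\mathcal L$, $x\succ0$, and $F=F(x,s)$.*

(i) *If the pair is $\mu$-centered, then $\frac67x\preceq x(\mu)\preceq\frac87x$.*

(ii) *The classical Newton step, defined by $P(x^{-1})\Delta x+\Delta s/\mu=-F$, satisfies $\|\Delta x\|_x^2\le-\langle F,\Delta x\rangle\le\delta\|\Delta x\|_x$. If $\|\Delta x\|_x<1$, then $x+\Delta x\succ0$ and the new value of $\delta$ is at most $\|\Delta x\|_x^2$.*

(iii) *If $v^2\succeq\frac45e$, then $\Psi_c(v)\le\delta^2/2$, and for all $u\succ0$,*

$$\langle F,x-u\rangle\le10\Psi_c(v)+\tfrac25J(u,x).$$

*Proof* (i) With $\nu=\|x(\mu)-x\|_x$, (4) gives $\nu^2/(1+\nu)\le J(x(\mu),x)\le\nu/8$. Hence $\nu\le\frac17$.

(ii) The inequalities follow by taking the inner product with $\Delta x$. With $d=P(x^{-1/2})\Delta x$, the new pair is $\big(P(x^{1/2})(e+d),\ \mu P(x^{-1/2})(e-d)\big)$, and its $\delta$ equals $\|d^2\|$.

(iii) For $\nu\ge-\frac15$ and $\lambda>0$,

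$$\nu(1-\lambda)\le\tfrac54\min\{\nu^2,|\nu|\}+\tfrac25(\lambda-1)^2/\lambda.$$

This is clear for $\nu>1$. For $\nu\le1$, use $\nu(1-\lambda)\le\frac54\nu^2+\frac15(1-\lambda)^2$ when $\lambda\le2$, and $\nu(1-\lambda)\le\frac15(\lambda-1)$ when $\lambda>2$. Moreover,

$$\tfrac14\min\{\nu^2,|\nu|\}\le\nu-\log(1+\nu)\le\nu^2.$$

Let $\nu$ run over the eigenvalues of $v^2-e$ and $\lambda$ over those of $P(x^{-1/2})u$, and sum with the weights $\langle e_i,e_j'\rangle$. $\square$

We now define the growth parameter. Put $\mu_t=2^{-t}\mu^0$. Let $\gamma_x(t)$ be the least $\gamma\ge0$ such that

$$-\mu\,x'(\mu)\preceq\gamma\,x(\mu)\quad\text{at }\mu=\mu_t,$$

and define $\gamma_s(t)$ likewise. Let $\Gamma_k$ be the least $\Gamma\ge1$ such that $x(\mu_k)\preceq\Gamma x(\mu_{k-1})$ or $s(\mu_k)\preceq\Gamma s(\mu_{k-1})$. Then

$$\bar\gamma_k:=\min\Big\{\int_{k-1}^k\gamma_x\,dt,\ \int_{k-1}^k\gamma_s\,dt\Big\},\qquad\chi_k:=\min\{\Gamma_k,\ 1+\bar\gamma_k\}. \tag{5}$$

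**Lemma 3.2** *We have $\gamma_x(t)\le\sqrt r$ and $x(\mu_{t+h})\preceq2^{\int_t^{t+h}\gamma_x}x(\mu_t)$ for $h\ge0$. The same holds for $s$. In particular, $\chi_k\le1+\sqrt r$.*

*Proof* Differentiating $s=\mu x^{-1}$ and using $\langle x',s'\rangle\ge0$ gives $\mu\|x'\|_x^2\le\langle x^{-1},x'\rangle\le\sqrt r\,\|x'\|_x$. For the second claim, the derivative of $2^{-\int_0^t\gamma_x}x(\mu_t)$ lies in $-\mathcal K$. $\square$

The method uses a procedure CENTER$(\mu,B,G)$, constructed in Theorem 6.1. To *attempt* an interval $[t,t+h]$ with parameter $B$, start from a $\mu_t$-centered pair and run CENTER$(\mu_{t+h},B,G(h))$, where

$$G(h):=1+5\big(\tfrac14+h\sqrt r\big)^2.$$

Then run it from the same pair with $x$ and $s$ interchanged. Each run is stopped if it exceeds the bound of Theorem 6.1. The attempt *succeeds* if either run returns a $\mu_{t+h}$-centered pair.

> **Input:** a $\mu^0$-centered pair $(x,s)$ and an accuracy $\epsilon>0$.
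>
> **For** $k=1,\dots,\lceil\log_2(2r\mu^0/\epsilon)\rceil$, run the three routines below from $(x,s)$, giving each one Newton system in turn. Replace $(x,s)$ by the output of the first to finish.
>
> 1. *Short steps.* Divide $[k-1,k]$ into $\lceil12\sqrt r\rceil$ equal parts, and take one classical Newton step for each.
> 2. *Doubling.* Attempt $[k-1,k]$ with $B=2,4,8,\dots$ until an attempt succeeds.
> 3. *Bisection.* Attempt $[k-1,k]$ with $B=3$. Whenever an attempt fails, treat the two halves of its interval in the same way, from left to right.

**Fig. 1** Adaptive IPM for SCLCP

## 4 Kernel-Based Barrier Functions

Our kernel is a truncated logarithmic kernel,

$$\psi(t):=\begin{cases}t-1-\log t,&0<t\le1,\\0,&t\ge1,\end{cases}\qquad\pi(t):=-\psi'(t)=\max\{1/t-1,0\}.$$

It is convex and $C^1$, but not eligible in the sense of [1]. Since $\pi$ vanishes on $[1,\infty[$, every $y\succ0$ satisfies

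$$\pi(y)\succeq0,\qquad\langle\pi(y),y\rangle\le\operatorname{tr}\pi(y). \tag{6}$$

Fix $\alpha>0$. For $\xi=(\xi_1,\xi_2)\in\Omega:=\mathcal K^0\times\mathcal K^0$ define

$$\begin{aligned}p(\xi)&:=\operatorname{tr}\psi(\xi_1)+\operatorname{tr}\psi(\xi_2)-\alpha\log\det\xi_1,&g(\xi)&:=16\xi+\nabla p(\xi),\\ \beta(\xi)&:=8\|\xi\|^2-(1+\alpha)\log\det\xi_1-\log\det\xi_2,&H(\xi)&:=\nabla^2\beta(\xi).\end{aligned}$$

The function $p$ is convex and $\beta$ is standard self-concordant. Since $\nabla\beta-g$ is induced by $t\mapsto-\min\{1,1/t\}$, it is monotone and 1-Lipschitz. In particular $\beta-p$ is convex. The map $g:\Omega\to V\times V$ is a bijection, and it is inverted by solving one quadratic equation per eigenvalue.

Write $|h|_\omega=\langle h,H(\omega)h\rangle^{1/2}$, with dual norm $|\cdot|_\omega^*$. Then $|h|_\omega\ge4\|h\|$ and $|h|_\omega^*\le\|h\|/4$.

**Lemma 4.1** *Let $\omega,\xi,\xi'\in\Omega$.*

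(i) *If $|\xi-\omega|_\omega\le\frac1{32}$ and $|\xi'-\omega|_\omega\le\frac1{32}$, then*

$$|g(\xi')-g(\xi)-H(\xi)(\xi'-\xi)|_\omega^*\le\tfrac15|\xi'-\xi|_\omega.$$

(ii) *If $\langle g(\xi)-g(\omega),\xi-\omega\rangle\le\nu|\xi-\omega|_\omega$ with $0\le\nu\le\frac1{64}$, then $|\xi-\omega|_\omega\le2\nu$.*

(iii) *If $\langle\nabla p(\omega)-\nabla p(\xi),\omega-\xi\rangle\le\nu^2$ with $0<\nu\le\frac12$, then $|\nabla p(\omega)-\nabla p(\xi)|_\omega^*\le2\nu$.*

*Proof* (i) By (2), $\nabla\beta$ contributes at most $(32/31)^2-(31/32)^2<0.13$ to the constant. The 1-Lipschitz remainder contributes at most $\frac1{16}$.

(ii) For $|d|_\omega=1$, the function $\lambda\mapsto\langle g(\omega+\lambda d)-g(\omega),d\rangle$ is nondecreasing. By (i) it is at least $\frac45\min\{\lambda,\frac1{32}\}$. If it is at most $\nu\le\frac1{64}$, then $\lambda\le\frac54\nu$.

(iii) Let $D_p(a,b)=p(a)-p(b)-\langle\nabla p(b),a-b\rangle\ge0$. The hypothesis implies $D_p(\omega,\xi)\le\nu^2$. For $|h|_\omega=\nu$, convexity of $\beta-p$ and (2) give $D_p(\omega+h,\omega)\le\nu^2$. The claim follows from

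$$0\le D_p(\omega+h,\xi)=D_p(\omega,\xi)+\langle\nabla p(\omega)-\nabla p(\xi),h\rangle+D_p(\omega+h,\omega).\qquad\square$$

Part (iii) does not require $\xi$ to be close to $\omega$. This is what permits long steps.

## 5 Analysis of the Algorithm

CENTER consists of logarithmically many *sweeps*, and this section treats one of them. After dividing $s$ by $\mu$ we may assume $\mu=1$. Put $x^*=x(1)$ and

$$\mathcal D:=\{u\succ0:\ (u,s)\in\mathcal L\text{ for some }s\in V\}.$$

### 5.1 The Delayed Path

A sweep starts from $(x_0,s_0)\in\mathcal L$ with $x_0\succ0$. Its data are an element $b\succ0$ and positive numbers $c\le\frac1{100}$, $\vartheta\in[\frac14,1]$, $B$ and $G$, with $BG\ge1$. Put $F_0=F(x_0,s_0)$ and $Q=\{u\in\mathcal D:u\preceq b\}$. We assume

$$x_0\preceq(\vartheta-2c)b,\qquad b\preceq Bx_0,\qquad x^*\preceq b/8, \tag{7}$$

$$\langle F_0,x_0-u\rangle\le G+\tfrac12J(u,x_0)\qquad(u\in Q). \tag{8}$$

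Set

$$T:=\big\lceil(BG/c^4)^{1/3}\big\rceil,\qquad\alpha:=\frac{500B}{c^4T},\qquad R:=\frac{\sqrt{2r}\,B}c,$$

$$\mathcal Ax:=\frac1c\Big(P(x_0^{-1/2})x,\ \vartheta e-P(b^{-1/2})x\Big).$$

Let $A$ be the linear part of $\mathcal A$. We have $\mathcal Ax\in\Omega$ exactly when $0\prec x\prec\vartheta b$. The point $a_0:=\mathcal Ax_0$ has first component $e/c$ and second component $\succeq2e$, so $\pi(a_0)=0$. By (7) and Lemma 2.1, for $u,u'\in Q$,

$$\|\mathcal Au-a_0\|^2\le\frac{2B}{c^2}J(u,x_0),\qquad\|\mathcal Au-\mathcal Au'\|\le R. \tag{9}$$

The sweep computes points $a_1,\dots,a_T\in\mathcal A(Q)$ in order. Put $a_{-1}=a_0$. Once $a_k$ is known, define

$$w_k:=a_k-a_{k-1},\qquad\bar a(t):=a_{k-1}+(t-k)w_k\quad(k\le t\le k+1).$$

The *delayed path* $(x_t,s_t)\in\mathcal L$, with $\xi^t=\mathcal Ax_t\in\Omega$, is the solution of

$$\alpha s+A^*g(\mathcal Ax)=16A^*\bar a(t)+(1-t/T)\,\alpha F_0. \tag{10}$$

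With $\xi=\mathcal Ax$, this equation can also be written as

$$\alpha F(x,s)=A^*\big(\pi(\xi)-16(\xi-\bar a(t))\big)+(1-t/T)\,\alpha F_0. \tag{11}$$

The solution exists and is unique. Indeed, $\mathcal L$ is the graph of a maximal monotone operator, because $(x,s)\mapsto x+s$ maps it onto $V$. The map $A^*g(\mathcal A\,\cdot)$ is the subdifferential of a closed strongly convex function whose open domain contains $x_0$. The sum is therefore maximal monotone [24]. Being strongly monotone, it takes every value at exactly one $x$. At $t=0$ the solution is $(x_0,s_0)$.

Write $Z(\varrho):=2B\varrho^2/(\alpha c)^2$. By (9), for $\rho\in V\times V$ and $u\in Q$,

$$|\langle\rho,\mathcal Au-a_0\rangle|\le\alpha\sqrt{Z(\|\rho\|)\,J(u,x_0)}. \tag{12}$$

**Lemma 5.1** *Let $(x,s)\in\mathcal L$ and $\xi=\mathcal Ax\in\Omega$ satisfy $\alpha F(x,s)=A^*(\pi(\xi)+\rho)+\lambda\alpha F_0$ with $0\le\lambda\le1$. Put $Y_i=\operatorname{tr}\pi(\xi_i)/\alpha$. Then*

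$$\tfrac14J(x,x_0)+(1/c-1)Y_1+Y_2\le G+Z(\|\rho\|).$$

*Proof* Write $J=J(x,x_0)$ and $Z=Z(\|\rho\|)$. By (4), (6), (8) and (12),

$$J\le\langle F(x,s)-F_0,x-x_0\rangle\le-(1/c-1)Y_1-Y_2+\sqrt{ZJ}+G+\tfrac12J.$$

Now use $\sqrt{ZJ}\le Z+J/4$. $\square$

On the delayed path the lemma applies with $\|\rho\|\le16R$. Since $1/\lambda_{\min}(y)\le1+\operatorname{tr}\pi(y)$, it gives

$$\|H(\xi^t)\|\le\bar H:=16+(1+\alpha)\big(1+\alpha G+\alpha Z(16R)\big)^2.$$

### 5.2 Determining the Step Size

Put

$$\sigma:=\min\Big\{\frac1{50\sqrt{\bar H}},\ \frac{\alpha G}{4RT^2}\Big\},\qquad N_0:=\Big\lceil\log_4\frac{\sqrt{\bar H}}\sigma\Big\rceil=O\Big(\log\frac{rB(1+G)}c\Big).$$

A pair $(x,s)\in\mathcal L$ is *accepted at $t$* if $a=\mathcal Ax\in\Omega$ and the left side of (10) minus the right side equals $A^*\zeta$ for a known $\zeta$ with $\|\zeta\|\le\sigma$. Monotonicity then gives $\langle g(a)-g(\xi^t),a-\xi^t\rangle\le\sigma\|a-\xi^t\|$. By strong monotonicity of $g$ and Lemma 4.1(i), (ii),

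$$\|a-\xi^t\|\le\sigma/16,\qquad\|g(a)-g(\xi^t)\|\le\sqrt{\bar H}\,\sigma\le\tfrac1{50}. \tag{13}$$

A *step* from $t$ to $t+h$, within $[k,k+1]$, starts from a pair accepted at $t$ and forms the prediction

$$\xi:=g^{-1}\big(g(a)+16hw_k\big). \tag{14}$$

It then repeats the following $N_0$ times. Find $(x^+,s^+)\in\mathcal L$, with $\xi^+=\mathcal Ax^+$, such that

$$\alpha s^++A^*\big(g(\xi)+H(\xi)(\xi^+-\xi)\big)=16A^*\bar a(t+h)+\big(1-(t+h)/T\big)\alpha F_0, \tag{15}$$

and replace $\xi$ by $\xi^+$. Equation (15) is a Newton system (3) with $D=A^*H(\xi)A/\alpha$. The residual of its solution in (10) is $A^*\zeta$, where

$$\zeta=g(\xi^+)-g(\xi)-H(\xi)(\xi^+-\xi).$$

The step fails if an iterate leaves $\Omega$ or if the last $\zeta$ has norm greater than $\sigma$.

To cross $[k,k+1]$, the sweep tries $1,2,4,\dots$ equal steps until all steps of one trial succeed. The pair accepted at $k+1$ defines $a_{k+1}$. The output is the pair accepted at $T$.

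The required step size depends on

$$U_k:=\frac\alpha T\langle F_0,x_k-x_{k+1}\rangle-16\langle w_k,\Delta_k-w_k\rangle,\qquad\Delta_k:=\xi^{k+1}-\xi^k.$$

**Lemma 5.2** *Let $k\le t<t+h\le k+1$ and $\Delta=\xi^{t+h}-\xi^t$. Then*

$$\langle\nabla p(\xi^{t+h})-\nabla p(\xi^t),\Delta\rangle+16\|\Delta-hw_k\|^2\le hU_k. \tag{16}$$

*Proof* Subtract the equations (10) at $t$ and $t+h$, and take the inner product with $x_{t+h}-x_t$. By monotonicity of $\mathcal L$, the left side of (16) is at most $h$ times

$$\frac\alpha T\langle F_0,x_t-x_{t+h}\rangle-16\langle w_k,\Delta-hw_k\rangle.$$

This expression is therefore nonnegative on every subinterval of $[k,k+1]$. It is also additive over adjacent subintervals, so it is at most $U_k$. $\square$

**Lemma 5.3** *A step with $hU_k\le300^{-2}$ succeeds. Hence $[k,k+1]$ is crossed with $O((1+U_k)N_0)$ Newton systems.*

*Proof* Let $\omega=\xi^{t+h}$. The prediction (14) satisfies

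$$g(\omega)-g(\xi)=16(\Delta-hw_k)+\big(\nabla p(\omega)-\nabla p(\xi^t)\big)+\big(g(\xi^t)-g(a)\big).$$

By (16), Lemma 4.1(iii) and (13), the three terms have $|\cdot|_\omega^*$-norm at most $\frac1{300}$, $\frac2{300}$ and $\frac1{200}$. Their sum is below $\frac1{64}$, so $|\xi-\omega|_\omega\le\frac1{32}$ by Lemma 4.1(ii).

For any $\xi$ in this ball, subtracting (10) at $t+h$ from (15) and using monotonicity gives

$$\langle\xi^+-\omega,H(\xi)(\xi^+-\omega)\rangle\le\langle\xi^+-\omega,\ g(\omega)-g(\xi)-H(\xi)(\omega-\xi)\rangle.$$

By (2) and Lemma 4.1(i),

$$|\xi^+-\omega|_\omega\le\tfrac14|\xi-\omega|_\omega,\qquad|\zeta|_\omega^*\le\tfrac14|\xi-\omega|_\omega.$$

The iterates thus stay in $\Omega$, and the last $\zeta$ has norm at most $\sqrt{\bar H}\,4^{-N_0}\le\sigma$. $\square$

The next lemma shows that $U_k=O(1)$ on average.

**Lemma 5.4** *Let $\varrho=16\|\Delta_{T-1}\|+3\sigma$. Then $Z(\varrho)\le c^2G$ and $\sum_{k<T}U_k\le4000\,T$.*

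*Proof* Taking $h=1$ in (16) gives $16\|\Delta_k-w_k\|^2\le U_k$. Together with the identity $-2\langle w,\Delta-w\rangle=\|w\|^2-\|\Delta\|^2+\|\Delta-w\|^2$, this yields

$$U_k\le\frac{2\alpha}T\langle F_0,x_k-x_{k+1}\rangle+16\big(\|w_k\|^2-\|\Delta_k\|^2\big).$$

We have $w_0=0$. For $k\ge1$, (13) gives $\|w_k-\Delta_{k-1}\|\le\sigma/8$, and both vectors have norm at most $R$. Summing over $k$,

$$\sum_{k<T}U_k+16\|\Delta_{T-1}\|^2\le\frac{2\alpha}T\langle F_0,x_0-x_T\rangle+4RT\sigma.$$

Write $Z=Z(\varrho)$. By (11) and (13), Lemma 5.1 applies to $(x_T,s_T)$ with $\|\rho\|\le\varrho$, so $J(x_T,x_0)\le4(G+Z)$. Then (8) gives $\langle F_0,x_0-x_T\rangle\le3G+2Z$. By the choice of $\sigma$,

$$\sum_{k<T}U_k+16\|\Delta_{T-1}\|^2\le\frac\alpha T(7G+4Z). \tag{17}$$

Since $18\sigma^2\le4RT\sigma\le\alpha G/T$, we obtain

$$\varrho^2\le512\|\Delta_{T-1}\|^2+18\sigma^2\le\frac\alpha T(225G+128Z).$$

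By the definition of $\alpha$, this reads $Z\le\frac{c^2}{250}(225G+128Z)$, whence $Z\le c^2G$. Finally, (17) gives

$$\sum_{k<T}U_k\le\frac{8\alpha G}T=\frac{4000BG}{c^4T^2}\le4000\,T.\qquad\square$$

### 5.3 Decrease of the Proximity During a Sweep

**Theorem 5.1** *Under (7) and (8), a sweep uses $O(TN_0)$ Newton systems. It returns $(z,s)\in\mathcal L$ with $0\prec z\prec\vartheta b$ and*

$$\langle F(z,s),z-u\rangle\le100cG+cJ(u,x_0)\qquad(u\in Q). \tag{18}$$

*Proof* The count follows from Lemmas 5.3 and 5.4. Let $\xi=\mathcal Az=a_T$. Acceptance at $T$ means

$$\alpha F(z,s)=A^*(\pi(\xi)+\rho),\qquad\rho=\zeta-16(a_T-a_{T-1}),$$

and $\|\rho\|\le\varrho$ by (13). Lemmas 5.1 and 5.4 give $J(z,x_0)\le5G$ and $Y_1\le2cG$. For $u\in Q$, (12) gives

$$\frac1\alpha\langle\rho,\xi-\mathcal Au\rangle\le c\sqrt G\big(\sqrt{5G}+\sqrt{J(u,x_0)}\big)\le3cG+cJ(u,x_0).$$

Since $(\mathcal Au)_1\succ0$, (6) gives $\langle\pi(\xi_1),\xi_1-(\mathcal Au)_1\rangle\le\alpha Y_1$. Therefore

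$$\langle F(z,s),z-u\rangle\le5cG+cJ(u,x_0)+\frac1\alpha\langle\pi(\xi_2),\xi_2-(\mathcal Au)_2\rangle. \tag{19}$$

First take $u=x^*$. The left side is nonnegative by (4), and $J(x^*,x_0)\le2G$ by (4) and (8). Also $(\mathcal Ax^*)_2\succeq e/(8c)$ by (7). Hence $(\frac1{8c}-1)Y_2\le7cG$, which gives $Y_2/c\le63cG$.

For general $u\in Q$ we have $\xi_2-(\mathcal Au)_2=c^{-1}P(b^{-1/2})(u-z)\preceq e/c$. So the last term of (19) is at most $Y_2/c$, and (18) follows. $\square$

## 6 Complexity of the Algorithm

We combine sweeps so that $G$ is nearly halved each time $B$ is doubled.

**Theorem 6.1** *Let $\mu>0$, $B\ge1$, $G\ge1$, and let $(x,s)\in\mathcal L$ with $x\succ0$. Suppose that*

$$x(\mu)\preceq Bx,\qquad\langle F(x,s),x-u\rangle\le G+\tfrac25J(u,x)\quad(u\in\mathcal D). \tag{20}$$

*Then the procedure* CENTER$(\mu,B,G)$ *described in the proof returns a $\mu$-centered pair after $O\big((BG)^{1/3}\log^{10/3}(2rBG)\big)$ Newton systems.*

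*Proof* Assume $\mu=1$. Put $b=8Bx$, $m=\lceil\log_2(108G)\rceil$, $c=1/(100m)$, and

$$B_j=2^{j+3}B,\qquad G_j=2^{-j}(1+1/m)^jG,\qquad\kappa_j=\tfrac25+jc,\qquad\vartheta_j=\tfrac14+2jc.$$

Start with $(x^{(0)},s^{(0)})=(x,s)$. For $j=0,\dots,m-1$, perform a sweep from $(x^{(j)},s^{(j)})$ with data $b,c,\vartheta_{j+1},B_j,G_j$. Let $(x^{(j+1)},s^{(j+1)})$ be the midpoint of its input and its output. Finish with one classical Newton step.

For $u\in Q$ and $0\le\kappa\le1$ define

$$\begin{aligned}\Xi_\kappa(x,s;u)&:=\langle F(x,s),x-u\rangle-\kappa J(u,x)\\&=\langle x,s\rangle-\langle u,s\rangle+(1-\kappa)\langle u,x^{-1}\rangle-\kappa\langle x,u^{-1}\rangle+(2\kappa-1)r.\end{aligned}$$

This function is convex in $(x,s)\in\mathcal L$, by monotonicity and Lemma 2.1(ii). We claim that for $0\le j\le m$,

$$b/B_j\preceq x^{(j)}\preceq\vartheta_jb,\qquad\Xi_{\kappa_j}(x^{(j)},s^{(j)};u)\le G_j\quad(u\in Q). \tag{21}$$

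For $j=0$ this follows from (20). Suppose that it holds for some $j<m$. Since $\kappa_j\le\frac12$ and $x^*\preceq b/8$, Theorem 5.1 applies. The output satisfies $0\prec z\prec\vartheta_{j+1}b$, which gives the first part of (21) for $j+1$.

The function $\Xi_{\kappa_{j+1}}$ is at most $G_j-cJ(u,x^{(j)})$ at the input. By (18) it is at most $100cG_j+cJ(u,x^{(j)})$ at the output. At the midpoint it is therefore at most $\frac12(1+100c)G_j=G_{j+1}$. This proves (21).

We have $G_m\le3\cdot2^{-m}G\le\frac1{36}$. Let $\Delta x$ be the final Newton direction and $\nu=\|\Delta x\|_{x^{(m)}}$. If $\nu>0$, then $u=x^{(m)}+\Delta x/(6\nu)$ lies in $Q$ and $J(u,x^{(m)})\le\frac1{18}$. Lemma 3.1(ii) and (21) give $\nu/6\le\frac1{36}+\frac1{36}$. Hence $\nu\le\frac13$, and the final pair has $\delta\le\frac19$.

Finally, $8BG\le B_jG_j\le24BG$ and $B_j=O(BG)$. So each of the $m$ sweeps uses $O\big((BG)^{1/3}m^{4/3}\log(2rBG)\big)$ systems. $\square$

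If $v^2\succeq\frac45e$, Lemma 3.1(iii) allows $G=1+10\Psi_c(v)$. The barrier value then enters with exponent $1/3$. In the corresponding estimate [1, Lemma 6.1], the exponent is at least $1/2$ for all ten kernels treated there.

**Theorem 6.2** *Let (1) be any monotone SCLCP with a given $\mu^0$-centered pair, and let $0<\epsilon<2r\mu^0$. The algorithm of Fig. 1 returns a strictly feasible pair with $\langle x,s\rangle\le\epsilon$. With $\chi_k$ as in (5), the number of Newton systems is*

$$O\Bigg(\sum_{k=1}^{\lceil\log_2(2r\mu^0/\epsilon)\rceil}\min\Big\{\sqrt r,\ (r\chi_k)^{1/3}\log^{10/3}(2r)\Big\}\Bigg).$$

*Proof* Let $0<h\le1$. With respect to $\mu_{t+h}$, a $\mu_t$-centered pair has $v^2\succeq\frac78e$ and

$$\delta\le2^h/8+(2^h-1)\sqrt r\le\tfrac14+h\sqrt r.$$

For $h\le1/(12\sqrt r)$ this is at most $\frac13$. By Lemma 3.1(ii), the short-step routine is correct, and it uses $O(\sqrt r)$ systems.

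For general $h$, Lemma 3.1(iii) gives the second condition in (20) with $G=G(h)$, also after interchanging $x$ and $s$. By Lemma 3.1(i) and Theorem 6.1, an attempt succeeds whenever

$$x(\mu_{t+h})\preceq\tfrac78Bx(\mu_t)\qquad\text{or}\qquad s(\mu_{t+h})\preceq\tfrac78Bs(\mu_t).$$

Write $\Lambda=\log^{10/3}(2r)$. If $\chi_k=\Gamma_k$, the doubling routine stops with $B=O(\chi_k)=O(\sqrt r)$. Summing a geometric series, it uses $O((r\chi_k)^{1/3}\Lambda)$ systems.

Now consider bisection. By Lemma 3.2, an attempt with $B=3$ can fail only if both $\gamma_x$ and $\gamma_s$ have integral greater than one over its interval. Hence at most $\bar\gamma_k$ intervals of each length fail, and none of length at most $1/\sqrt r$.

For $i\ge1$, at most $\min\{2^i,2\bar\gamma_k\}$ intervals of length $2^{-i}$ are therefore attempted. For each of them $4^{-i}r>\frac14$, so it costs $O((4^{-i}r)^{1/3}\Lambda)$. The total is

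$$O\Big(r^{1/3}\Lambda\Big(1+\sum_{i\ge1}2^{-2i/3}\min\{2^i,2\bar\gamma_k\}\Big)\Big)=O\big((r(1+\bar\gamma_k))^{1/3}\Lambda\big).$$

Interleaving the routines costs a factor of three. The last pair is $\mu$-centered with $2r\mu\le\epsilon$. $\square$

## 7 Iteration Bounds

### 7.1 M-Matrices

Let $\mathcal K=\mathbf R_+^n$ and $s=Mx+q$, where $M$ is positive semidefinite, not necessarily symmetric, and has nonpositive off-diagonal entries. We use a standard comparison principle.

**Lemma 7.1** *If $x>0$ and $Mx+q\ge\mu x^{-1}$, then $x(\mu)\le x$. Consequently $\chi_k=1$ for all $k$.*

*Proof* Let $d=x(\mu)-x$ have positive part $d_+\ne0$. Then

$$0\le d_+^TMd_+\le d_+^TMd\le\mu\,d_+^T\big(x(\mu)^{-1}-x^{-1}\big)<0,$$

a contradiction. Taking $x=x(\mu_{k-1})$ and $\mu=\mu_k$ gives $\Gamma_k=1$. $\square$

For this class a starting point can be computed at the same rate.

**Corollary 7.1** *Let $M$ be as above, and let $a>0$ with $Ma>0$ be given. Put $\bar\mu=\min_ia_i(Ma)_i$ and $W=\|a\circ q\|+\|a\circ Ma\|$. A strictly feasible pair with $x^Ts\le\epsilon$ can be computed with*

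$$O\Big(n^{1/3}\log^{10/3}(2n)\,\log\frac{2nW}{\min\{\bar\mu,\epsilon\}}\Big)$$

*Newton systems.*

*Proof* Let $\tilde q=\bar\mu a^{-1}-Ma\le0$, and let $\tilde x(\mu)$ be the central path for $(M,\tilde q)$. Then $\tilde x(\bar\mu)=a$. Since $\tilde q\le0$, Lemma 7.1 gives $\tilde x(\lambda\mu)\le\sqrt\lambda\,\tilde x(\mu)$ for $\lambda\ge1$.

Starting at $\bar\mu$, repeatedly multiply $\mu$ by $\frac{13}{12}$ and recenter. After each update $\frac45e\le v^2\le\frac65e$. By Lemma 3.1, Theorem 6.1 applies with $B=2$ and $G=1+n$.

Stop when $\mu\ge49W^2/\bar\mu$. Then $x\le\frac76\sqrt{\mu/\bar\mu}\,a$ and $\|a\circ(q-\tilde q)\|\le W$, so replacing $\tilde q$ by $q$ increases $\delta$ by at most $\frac16$. One classical Newton step gives a $\mu$-centered pair for $(M,q)$. Now apply Theorem 6.2 and Lemma 7.1. $\square$

Every nonsingular M-matrix reduces to this case. Take $a=M^{-1}e>0$ and $a'=M^{-T}e>0$. The matrix $\operatorname{diag}(a')M\operatorname{diag}(a)$ has positive row and column sums, so its symmetric part is diagonally dominant and positive definite. Multiplying row $i$ of $(M,q)$ by $a_i'/a_i$ therefore gives a monotone problem with the same solutions $x$. The corollary applies to these scaled data.

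The corollary cannot be derived from the curvature integral $\int\|\mu\,x'\circ s'\|^{1/2}\,d\mu/\mu$ of [8, 9].

**Example 7.1** Let $d\ge6$ and $n=d^2+d$. Take variables $y\in\mathbf R^{d^2}$ with slacks $y$, and $x_1,\dots,x_d$ with slacks

$$s_j=x_j-x_{j-1}+2,\qquad x_0:=\frac1d\sum_iy_i.$$

The off-diagonal entries are nonpositive, and the quadratic form is at least $\|y\|^2-x_0^2/2\ge0$. On the central path, $x_0=d\sqrt\mu$ and $x_j-\mu/x_j=x_{j-1}-2$.

Let $\frac12\le\mu\le1$. As long as $x_j\ge1$ we have $1\le x_{j-1}-x_j\le2$. So there is a first $k\le d$ with $x_k<3$, and $x_j\ge k-j+1$ for $j\le k$. Differentiation gives $(1+\mu/x_j^2)x_j'\ge x_{j-1}'$. Since $\prod_{i\ge1}(1+i^{-2})<4$, it follows that $\nu:=\mu x_k'/x_k\ge d/36$.

As $\mu x_k's_k'=\nu(1-\nu)$, the integrand is at least $d/36-1$. The curvature integral over this single update is thus $\Omega(\sqrt n)$, although $\chi=1$.

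### 7.2 Bounded Problems and Regression

Theorem 6.1 also permits one very large update, on any symmetric cone.

**Corollary 7.2** *Let $(x^0,s^0)\in\mathcal L$ with $x^0\succ0$, and let $B\ge1$ and $E>0$ be given such that $u\preceq Bx^0$ and $\langle s^0,x^0-u\rangle\le E$ for all $u\in\mathcal D$. For $0<\eta\le1$ put $X=Br(B+1/\eta)$. A strictly feasible pair with $\langle x,s\rangle\le\eta E$ can be computed with $O(X^{1/3}\log^{10/3}(2X))$ Newton systems.*

*Proof* With $\mu=\eta E/(2r)$ we have $\langle F(x^0,s^0),x^0-u\rangle\le2r/\eta+Br$ on $\mathcal D$. Apply Theorem 6.1. $\square$

**Corollary 7.3** *Let $C:\mathbf R^d\to V$ be linear and injective, let $f\ne0$, and let $0<\eta\le1$. Put*

$$\mathrm{OPT}=\max\{f^Ty:\ -e\preceq Cy\preceq e\}.$$

*A feasible $y$ with $f^Ty\ge(1-\eta)\mathrm{OPT}$ can be computed with $O\big((r/\eta)^{1/3}\log^{13/3}(2r/\eta)\big)$ linear systems whose matrices have the form $C^*DC$, with $D$ positive definite.*

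*Proof* In the algebra $V\times V$, let $\mathcal L$ consist of the pairs

$$x=(e+Cy,\ e-Cy),\qquad s=(s_1,s_2),\qquad C^*(s_2-s_1)=f.$$

This is a strictly feasible monotone problem, and eliminating $\Delta s$ from (3) gives systems of the stated form. Take $x^0=(e,e)$ and any admissible $s^0$. For $u=(e+Cy,e-Cy)\in\mathcal D$ we have $u\preceq2x^0$ and $\langle s^0,x^0-u\rangle=f^Ty$. Moreover, $\mathrm{OPT}-f^Ty\le\langle x,s\rangle$ for feasible pairs. Given any $E\ge\mathrm{OPT}$, Corollary 7.2 therefore yields a feasible $y$ with $f^Ty\ge\mathrm{OPT}-\eta E$.

Maximizing $f^Ty$ over $\|Cy\|\le\sqrt r$ takes one system and gives $\mathrm{OPT}\le E\le\sqrt r\,\mathrm{OPT}$. A call with accuracy $\frac14$ lets us replace $E$ by $f^Ty+E/4$. After $O(\log(2r))$ such calls, $E\le2\,\mathrm{OPT}$. A last call with accuracy $\eta/2$ finishes the proof. $\square$

For $V=\mathbf R^r$ this is $\ell_\infty$ regression in homogeneous form, and $D$ is diagonal. For symmetric matrices it is spectral-norm regression.

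### 7.3 Summary of Results

**Table 1** Numbers of Newton systems, with logarithmic factors omitted

| Problem | Earlier bound | This paper |
|---|---|---|
| Monotone SCLCP, one update from a centered pair | $\sqrt r$ [1] | $(r\chi_k)^{1/3}$, with $\chi_k\le1+\sqrt r$ |
| Nonsingular symmetric M-matrix | $n^{1/3}$ [19] | $n^{1/3}$ |
| Nonsingular nonsymmetric M-matrix | $\sqrt n$ | $n^{1/3}$ |
| $\ell_\infty$ regression, $r$ rows, accuracy $\eta\ge r^{-1/2}$ | $\min\{\sqrt r,\ r^{1/3}\eta^{-2/3}\}$ [1, 17] | $(r/\eta)^{1/3}$ |

The last row compares bounds in terms of the number of rows. With far fewer columns than rows, the bounds of [10, 18] can be smaller.

## 8 Concluding Remarks

We have replaced the factor $\sqrt r\log r$ in the large-update bound of Lesaja and Roos by $\min\{\sqrt r,(r\chi_k)^{1/3}\log^{10/3}(2r)\}$, for every symmetric cone and from a centered start. An update can therefore require $r^{1/2-o(1)}$ Newton systems only if both halves of the central path grow by a factor of at least $r^{1/2-o(1)}$, and both climb at nearly the largest possible average rate.

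We have not lowered the exponent $1/2$ over all monotone problems, and we do not prove that $(r\chi_k)^{1/3}$ is optimal. The constants and logarithmic factors are large, so the gain is asymptotic. On nonpolyhedral cones our Newton matrices are sums of quadratic representations. It would be useful to obtain the same bound with Nesterov–Todd systems alone, and to find a counterpart of Lemma 7.1 for the semidefinite cone.
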